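# Constant Linear Inertia with Regularization in Infinite Dimensions: Divergence and Lower Bounds for Convex Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akutsah, Mebawondu, Ugwunnadi and Narain proposed an inertial term built from nonexpansive mappings, truncated so as to be negligible against the viscosity term. We ask when the truncation can be removed in a favourable case: regularized proximal steps for the minimum-norm minimizer of a convex function,$$x_{n+1}=\operatorname{prox}_h\big((1-\alpha_n)(x_n+\theta(Ux_n-Ux_{n-1}))\big),$$
with a constant $\theta\in(0,1)$ and one linear nonexpansive operator $U$ on an infinite-dimensional Hilbert space. The method converges for all solvable problems and all vanishing, nonsummable $\{\alpha_n\}$ if and only if $U$ is self-adjoint. A skew part of rank two already produces unbounded iterates. It converges for all solvable problems and all schedules $\alpha_n=b/(n+b)$, $b>0$, if and only if $U-U^*$ is compact. Without regularization, the worst-case exponent of the function values lies between $(1+\tau^2)^{-1/2}$ and $(1+\tau^2/2)^{-1/2}$, where $\tau$ is the essential norm of a normalized skew part. The divergent examples carry over to the original algorithm without its truncation.

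**Keywords.** Bilevel variational inequality; Essential norm; Generalized inertia; Lower bound; Proximal mapping; Tikhonov regularization.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Suppose that $A$ is monotone, $F$ is strongly monotone, both are Lipschitz continuous, and $S$ is nonexpansive. Akutsah et al. [1] looked for a fixed point of $S$ that solves the variational inequality for $F$ over the solution set $VI(A,C)$. Their method has the form
$$\begin{cases}w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\\ x_{n+1}=\beta_nf(x_n)+\eta_nx_n+\delta_nSu_n,\end{cases}\tag{1.1}$$
where $f$ is a contraction and $u_n$ comes from $w_n$ by a relaxed subgradient extragradient step for $A+\alpha_nF$. Its distinctive ingredient is the sequence of nonexpansive mappings $S_n$, which is reported to speed up convergence [1, Remark 3.3(5)]. The analysis does not see these mappings, because $\theta_n$ is truncated to ensure
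$$\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n=o(\beta_n).\tag{1.2}$$

For convex minimization, ordinary inertia needs no truncation. Alvarez [2] proved weak convergence of the inertial proximal method for every constant scalar parameter below one, and treated a continuous model with self-adjoint damping. For general monotone operators the known conditions are more restrictive [3], and plane rotations are the standard test of their sharpness [6]. These rotations are not gradients, so they give no information about minimization.

Lorraine et al. [9] used a rotated inertial term, called complex momentum, and analysed it on bilinear games. An inertial term can also be regarded as a relative error. Gárciga Otero, Iusem and Svaiter [7] showed that constant relative errors require corrective steps even in minimization, and Vernimmen and Glineur [14] obtained worst-case gradient bounds under such errors. In those models the error is chosen afresh at each step. Here one linear operator, fixed before the problem is chosen, generates every perturbation.

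We take $S_n\equiv U$ linear and $\theta_n\equiv\theta\in(0,1)$, and study the regularized proximal method (Algorithm 3.2). When $\dim H=\infty$, we find two thresholds.

1. **Self-adjointness decides boundedness.** If $U=U^*$, no truncation is needed (Theorem 4.4). For every other $U$, there is a Lipschitz convex function with a minimizer on which the iterates tend to infinity like a power of $\log n$. This happens without regularization and also with a vanishing, nonsummable regularization (Theorem 5.1).
2. **Compactness of $U-U^*$ decides the exponent.** If $U-U^*$ is compact, the unregularized errors in function value are $O(n^{-\kappa})$ for every $\kappa<1$, and every harmonic regularization gives strong convergence (Theorem 4.5). Otherwise both conclusions fail, and the iterates can grow polynomially (Theorem 5.2). The loss is bounded on both sides in terms of one essential norm.

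Without inertia, the proximal method has bounded iterates and errors $O(1/n)$ [8]. So untruncated generalized inertia can be polynomially worse than none. We know of no earlier version of either characterization.

Several tools are borrowed. We recover a convex function from prescribed subgradients as in Rockafellar [12] and Taylor, Hendrickx and Glineur [13]. Orbits that keep turning into new dimensions go back to Baillon [5]. Superpositions of spirals, combined with convex interpolation, appear in [11] for the scalar heavy-ball method on strongly convex functions. The upper bounds use Opial's argument [10] and an operator equation studied in [4].

Section 2 contains three lemmas, and Section 3 states the algorithm. Section 4 proves the convergence results. Section 5 constructs the examples and transfers them to (1.1). Section 6 concludes.

## 2. Preliminaries

Let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We have $y=\operatorname{prox}_h(w)$ exactly when $w-y\in\partial h(y)$. If $Z=\operatorname{argmin}h$ is nonempty, $p$ denotes its element of least norm, so $\langle p,z-p\rangle\ge0$ for all $z\in Z$.

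For a positive definite operator $Q$, put $\|x\|_Q^2=\langle Qx,x\rangle$. The essential norm $\|\cdot\|_{\rm ess}$ of an operator is its distance to the compact operators. The letters $c$ and $M$ denote positive constants that may change from line to line, and $a_n\asymp b_n$ means $cb_n\le a_n\le Mb_n$ for large $n$.

**Lemma 2.1.** *Let $Z\ne\emptyset$. For every $\varepsilon>0$ there is $M_\varepsilon>0$ such that*
$$-\langle p,x-p\rangle\le\varepsilon(1+\|x-p\|^2)+M_\varepsilon(h(x)-\min h),\qquad x\in H.$$

*Proof.* Otherwise, for each $j$, some $y_j$ violates the inequality with $M_\varepsilon=j$. Then $\|y_j-p\|\le\|p\|/\varepsilon$ and $h(y_j)\to\min h$. A weak cluster point $z$ lies in $Z$ and satisfies $\langle p,z-p\rangle\le-\varepsilon$, a contradiction. ∎

**Lemma 2.2.** *Let $V$ be linear with $\|V\|\le\theta<1$, and let $Q=I-\frac12(V+V^*)$. There are a bounded operator $W_0$ and a bounded nonnegative quadratic form $q_0$ such that, for all $d,d'\in H$,*
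$$\langle d'-Vd,d'\rangle=\|d'+W_0(d'-d)\|_Q^2+q_0(d')-q_0(d),\tag{2.1}$$
$$\langle d'-Vd,d'\rangle\ge\tfrac{1-\theta}2(\|d\|^2+\|d'\|^2)+\tfrac12\|d'\|^2-\tfrac12\|d\|^2.\tag{2.2}$$

*Proof.* Young's inequality gives (2.2). The map $X\mapsto I-\frac14V^*X^{-1}V$ sends $\{X=X^*:\frac12I\le X\le I\}$ into itself with Lipschitz constant $\theta^2$. Let $X$ be its fixed point. Put $W=\frac12X^{-1}V$, so that $\|W\|\le\theta$, and $q_0(d)=\langle(I-X)d,d\rangle$. Expanding the square gives
$$\langle d'-Vd,d'\rangle=\|d'-Wd\|_X^2+q_0(d')-q_0(d).$$
The case $d=d'=v$ shows that $\|(I-W)v\|_X=\|v\|_Q$. Hence (2.1) holds with $W_0=(I-W)^{-1}W$. ∎

The next lemma reduces the construction of a convex function to an inequality in one real variable.

**Lemma 2.3.** *Let $r(s)=e^{\rho s}s^\nu$, where $0\le\rho<\frac12$ and $\nu\in\mathbb R$. Let $Y,G$ be $C^1$ curves in $H$, defined for large $s$, with $e^{-s}G(s)$ bounded. Put*
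$$\Theta(s,t)=\frac{\langle G(s),Y(t)\rangle}{r(s)r(t)}.$$
*Suppose that the following hold for some $k\in C^2(\mathbb R)$ and $T_0>0$.*

*(a) $k(v)\le\max\{0,k(0)+k'(0)v\}$ for all $v$, and $\rho k(0)<-k'(0)<(1-\rho)k(0)$.*

*(b) The function $\Theta(s,t)-k(t-s)$ and its derivatives $\partial_s,\partial_t,\partial_s\partial_t$ tend to zero as $s\to\infty$, uniformly for bounded $|t-s|$.*

*(c) For large $s$ and $t$, we have $\Theta(s,t)\le T_0$ if $t\le s$, and $\Theta(s,t)\le0$ if $t\ge s+T_0$.*

*Then there is a Lipschitz convex function $h\ge0$ with $h(0)=0$ such that, for all large $s$,*
$$e^{-s}G(s)\in\partial h(Y(s)),\qquad h(Y(s))\asymp e^{-s}r(s)^2.$$

*Proof.* By (a), $k(0)>0$, $k''(0)\le0$, and
$$\ell:=\frac{-k'(0)-\rho k(0)}{1-2\rho}\in(0,k(0)).$$
Put $a(s,t)=e^{-s}\langle G(s),Y(t)\rangle$ and $\lambda(s)=e^{-s}r(s)^2$. By (b),
$$\frac{a(s+u,s+v)}{\lambda(s)}\to e^{(\rho-1)u+\rho v}k(v-u)\tag{2.3}$$
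locally uniformly in $(u,v)$, together with the derivatives $\partial_u,\partial_v,\partial_u\partial_v$. Define $\varphi(s)=-\int_s^\infty\partial_2a(u,u)\,du$. Then $\varphi(s)/\lambda(s)\to\ell$, so
$$0<\varphi(s)<a(s,s)\quad\text{for large }s.\tag{2.4}$$
We claim that, for all large $s$ and $t$,
$$\Delta(s,t):=\varphi(t)-\varphi(s)-a(s,t)+a(s,s)\ge0.$$

*Nearby points.* We have $\Delta(s,t)=\int_s^t\int_s^v\partial_1\partial_2a(u,v)\,du\,dv$. At the origin, the mixed derivative of the limit in (2.3) is
$$-k'(0)-\rho(1-\rho)k(0)-k''(0)>0.$$
So the claim holds for $|t-s|\le\delta$, with some fixed $\delta>0$.

*Distant points.* By (2.4), it suffices to show $a(s,t)\le\varphi(t)$. For $t\ge s+T_0$ this follows from (c). For $t\le s-T$, use (c) and the fact that $e^{-s/2}r(s)$ is eventually decreasing. They give $a(s,t)\le T_0e^{-T/2}\lambda(t)\le\varphi(t)$, once $T\ge T_0$ is fixed large enough.

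*The remaining points.* Uniformly for $\delta\le|v|\le T$,
$$\frac{\Delta(s,s+v)}{\lambda(s)}\to e^{\rho v}(\phi(v)-k(v)),\qquad \phi(v)=\ell e^{(\rho-1)v}+(k(0)-\ell)e^{-\rho v}.$$
The function $\phi$ is positive and strictly convex, with $\phi(0)=k(0)$ and $\phi'(0)=k'(0)$. By (a), $\phi(v)>k(v)$ for $v\ne0$. This proves the claim.

For a large $s_1$, set
$$h(x)=\max\Big\{0,\ \sup_{s\ge s_1}\big[\varphi(s)+e^{-s}\langle G(s),x-Y(s)\rangle\big]\Big\}.$$
By (2.4), $h(0)=0$. The slopes are bounded, so $h$ is convex and Lipschitz. By the claim, the supremum at $x=Y(t)$ is attained at $s=t$ and equals $\varphi(t)$. ∎

## 3. The Algorithm

**Assumption 3.1.**

**Condition A.** The function $h$ is proper, convex and lower semicontinuous, and $Z=\operatorname{argmin}h\ne\emptyset$.

**Condition B.** The operator $U:H\to H$ is linear with $\|U\|\le1$, $\theta\in(0,1)$, and $\{\alpha_n\}\subset[0,1)$ tends to zero.

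**Algorithm 3.2.** Choose an initial index $n_0\ge1$ and points $x_{n_0-1},x_{n_0}\in H$. For $n\ge n_0$:

**Step 1.** Put $w_n=x_n+\theta(Ux_n-Ux_{n-1})$.

**Step 2.** Put $x_{n+1}=\operatorname{prox}_h((1-\alpha_n)w_n)$.

We call $\{x_n\}$ an *orbit*. Write
$$V=\theta U,\qquad B=I-V=Q+K,\qquad Q^*=Q,\quad K^*=-K.$$
Then $(1-\theta)I\le Q\le(1+\theta)I$. Our results depend on the two numbers
$$\tau_0=\|Q^{-1/2}KQ^{-1/2}\|,\qquad \tau=\|Q^{-1/2}KQ^{-1/2}\|_{\rm ess}.$$

**Remark 3.3.**

(1) We have $\tau_0=0$ exactly when $U=U^*$, and $\tau=0$ exactly when $U-U^*$ is compact.

(2) Algorithm 3.2 is the boundary case $\beta_n=\eta_n=0$, $\delta_n=1$ of (1.1), with $A=0$, $C=H$, $F=I$, $S=\operatorname{prox}_h$ and no truncation. Corollary 5.4 gives the counterexamples with all the parameters in the ranges required in [1].

(3) The map $\operatorname{prox}_h$ is a unit gradient step for the Moreau envelope of $h$, whose gradient is $1$-Lipschitz. So the divergent orbits below are also orbits of an inertial gradient method for a smooth convex function.

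## 4. Convergence Analysis

Throughout this section, Assumption 3.1 holds and $\{x_n\}$ is an orbit. For $n>n_0$, put
$$E_n=h(x_n)-\min h,\qquad d_n=x_n-x_{n-1},\qquad D_n^2=\|d_n\|^2+\|d_{n+1}\|^2,$$
$$v_n=d_{n+1}+W_0(d_{n+1}-d_n),\qquad \hat\alpha_n=\frac{\alpha_n}{1-\alpha_n}.$$
Step 2 says that
$$g_{n+1}:=(1-\alpha_n)(Vd_n-d_{n+1})-\alpha_nx_{n+1}\in\partial h(x_{n+1}).$$
In particular,
$$E_{n+1}-E_n\le-(1-\alpha_n)\langle d_{n+1}-Vd_n,d_{n+1}\rangle-\alpha_n\langle x_{n+1},d_{n+1}\rangle.\tag{4.1}$$

**Lemma 4.1.** *Fix $\mu\ge1$. Put $L=V-(B-\mu Q)W_0$ and*
$$\Lambda_n(z)=\tfrac\mu2\|x_n-z\|_Q^2+\langle Ld_n,x_n-z\rangle.$$
*For $z\in Z$ and $e=x_{n+1}-z$,*
$$\Lambda_{n+1}(z)-\Lambda_n(z)\le-E_{n+1}-\langle(B-\mu Q)v_n,e\rangle-\hat\alpha_n\langle x_{n+1},e\rangle+\|L\|D_n^2.$$

*Proof.* Since $0\le E_{n+1}\le\langle g_{n+1},e\rangle$, division by $1-\alpha_n$ gives
$$E_{n+1}\le-\langle d_{n+1}-Vd_n,e\rangle-\hat\alpha_n\langle x_{n+1},e\rangle.$$
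Substitute $d_{n+1}-Vd_n=\mu Qd_{n+1}+(B-\mu Q)v_n+L(d_{n+1}-d_n)$. Then use
$$2\langle Qd_{n+1},e\rangle\ge\|e\|_Q^2-\|x_n-z\|_Q^2$$
and $\langle Ld_n,e\rangle=\langle Ld_n,x_n-z\rangle+\langle Ld_n,d_{n+1}\rangle$. ∎

In the next two lemmas $\alpha_n=b/(n+b)$ with $b\ge0$, so $\hat\alpha_n=b/n$. Define
$$N_n=nE_n+n\|d_n\|^2+\|x_n-p\|^2+b|\langle p,x_n-p\rangle|,\qquad N_n(z)=N_n+\|x_n-z\|^2.$$
Lemma 2.1 implies
$$b\langle p,x_n-p\rangle\ge b|\langle p,x_n-p\rangle|-o(1)(1+N_n).\tag{4.2}$$

**Lemma 4.2.** *Suppose that either*

*(i) $b=0$, and a number $\chi>1-(1+\tau^2)^{-1/2}$ is given; or*

*(ii) $b>\|Q\|\tau^2/4$.*

*Then $\{E_n\}$ is bounded. Moreover, there are $\mu\ge1$, real numbers $\Phi_n$, a compact operator $K_0$ and, in case (ii), a number $\chi<0$, with the following property. For large $n$, uniformly in $z\in Z$, the functions $\mathcal L_n(z)=\Phi_n+\Lambda_n(z)$ satisfy*
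$$cN_n(z)-o(1)\le\mathcal L_n(z)\le MN_n(z),\tag{4.3}$$
$$\mathcal L_{n+1}(z)-\mathcal L_n(z)\le\frac\chi n\mathcal L_{n+1}(z)-cnD_n^2+\mathcal R_n(z)+\frac{o(1)}n\big(1+N_{n+1}(z)\big),\tag{4.4}$$
*where $\mathcal R_n(z)=-\langle K_0v_n+\frac bnz,\ x_{n+1}-z\rangle$.*

*Proof.* Fix $\iota\in(0,1)$. Put $q=(1-\iota)q_0+\frac\iota2\|\cdot\|^2$ and
$$\Psi_n=(n+b)E_n+nq(d_n)+\tfrac b2(\|x_n\|^2-\|p\|^2).$$
Multiply (4.1) by $n+b$, and apply (2.1) and (2.2) with weights $1-\iota$ and $\iota$. The extra term $q(d_{n+1})$ is absorbed for large $n$, and we obtain
$$\Psi_{n+1}-\Psi_n\le E_{n+1}-(1-\iota)n\|v_n\|_Q^2-cnD_n^2.\tag{4.5}$$
It follows that $(\Psi_n+\frac b2\|p\|^2)/(n+b)$ is eventually nonincreasing. This quantity dominates $E_n$, so $\{E_n\}$ is bounded.

Fix $\bar\tau>\tau$. Write $K=K_0+K_1$, with both operators skew-adjoint, $K_0$ compact and $\|Q^{-1/2}K_1Q^{-1/2}\|\le\bar\tau$. Skew-adjointness gives
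$$|\langle(K_1-(\mu-1)Q)v,e\rangle|\le\sqrt{\bar\tau^2+(\mu-1)^2}\,\|v\|_Q\|e\|_Q.$$

Let $\Phi_n=a\Psi_n+\zeta\Lambda_n(p)$, where $a>0$ and $\zeta\in(0,1)$. Then (4.3) follows from (4.2) and the bound $|\langle Ld_n,x_n-z\rangle|\le Mn^{-1/2}N_n(z)$. Combine (4.5), Lemma 4.1 at $z$ and at $p$, and Young's inequality. With $e=x_{n+1}-z$ and $\bar e=x_{n+1}-p$, this gives, for large $n$,
$$\begin{aligned}\mathcal L_{n+1}(z)-\mathcal L_n(z)\le{}&(a-1)E_{n+1}+\frac1n\left[\frac{\bar\tau^2+(\mu-1)^2}{4a(1-\iota)}\|e\|_Q^2-b\|e\|^2\right]\\&+\frac\zeta n\Big[(M\zeta-b)\|\bar e\|^2-b\langle p,\bar e\rangle\Big]-cnD_n^2+\mathcal R_n(z),\end{aligned}\tag{4.6}$$
where $c$ and $M$ do not depend on $\zeta$.

In case (i), take $a=\mu=\sqrt{1+\bar\tau^2}$, so that $\bar\tau^2+(\mu-1)^2=2\mu(\mu-1)$. Choose $\bar\tau$ and $\iota$ so that $(1-1/\mu)/(1-\iota)\le\chi$. For small $\zeta$, the first three terms of (4.6) sum to at most
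$$\frac\chi n\Big[a(n+1)E_{n+1}+\tfrac\mu2\|e\|_Q^2+\tfrac{\zeta\mu}2\|\bar e\|_Q^2\Big]\le\frac\chi n\big[\mathcal L_{n+1}(z)+o(1)N_{n+1}(z)\big].$$

In case (ii), take $\mu=1$. Choose $a<1$, $\iota$ and $\bar\tau$ with $\|Q\|\bar\tau^2<4ab(1-\iota)$, and then choose $\zeta<b/M$. By (4.2), the first three terms of (4.6), together with half of the fourth, sum to at most
$$\frac1n\big[-cN_{n+1}(z)+o(1)(1+N_{n+1})\big].$$
The upper bound in (4.3) now gives (4.4) with some $\chi<0$. ∎

The compact part of $K$ need not be small. We remove its effect by moving the reference point $z$ along weak limits of the rescaled orbit.

**Lemma 4.3.** *In the setting of Lemma 4.2, for every integer $T\ge2$,*
$$\max_{m\le n\le Tm}N_n+\sum_{m\le n<Tm}nD_n^2\le M_TN_m+o(1)\qquad(m\to\infty).\tag{4.7}$$
*Furthermore, there is $M_*$, independent of $T$ and $\varepsilon$, such that*
$$\limsup_{m\to\infty}\frac{N_{Tm}}{N_m+\varepsilon}\le M_*T^\chi\qquad\text{for every }\varepsilon>0.\tag{4.8}$$

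*Proof.* We have $\mathcal R_n(p)\le\frac c2nD_n^2+MN_{n+1}/n$. Sum (4.4) with $z=p$, and apply (4.3) and the discrete Gronwall inequality. This gives (4.7).

Put $R_m=(N_m+\varepsilon)^{1/2}$. Fix an integer $J$, and let $m_j=\lfloor mT^{j/J}\rfloor$ for $0\le j\le J$. Below, $M'$ may depend on $T$ and $\varepsilon$, but not on $J$. Let $m$ run through a sequence realizing the upper limit in (4.8). By (4.7), we may assume that
$$R_m\to R\in[\sqrt\varepsilon,\infty],\qquad \frac{x_{m_j}-p}{R_m}\rightharpoonup y_j\quad(0\le j\le J).$$

If $R<\infty$, then $E_{m_j}\to0$, and so $z_j:=p+Ry_j\in Z$. If $R=\infty$, convexity and the boundedness of $\{E_n\}$ give, for each $\lambda>0$,
$$h\big(p+\lambda(x_{m_j}-p)/R_m\big)-\min h\le\lambda E_{m_j}/R_m\to0.$$
In this case the whole ray $p+[0,\infty)y_j$ lies in $Z$, and we put $z_j=p+R_my_j$. In both cases, for large $m$,
$$z_j\in Z,\quad\|z_j\|\le M'R_m,\quad \frac{z_j}{R_m}\text{ converges strongly},\quad\frac{x_{m_j}-z_j}{R_m}\rightharpoonup0.\tag{4.9}$$

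Set $z_{-1}=p$. By (4.9), $\langle Q(x_{m_j}-z_j),z_j-z_{j-1}\rangle=o(R_m^2)$. Also $\|d_{m_j}\|=o(R_m)$ by (4.7). Expanding $\|x_{m_j}-z_{j-1}\|_Q^2$ therefore yields
$$\mathcal L_{m_j}(z_j)\le\mathcal L_{m_j}(z_{j-1})+o(R_m^2).\tag{4.10}$$

Compactness of $K_0$ and (4.9) give
$$\|K_0^*(x_{m_j}-z_j)\|=o(R_m),\qquad\langle z_j,x_{m_j}-z_j\rangle=o(R_m^2).$$
By (4.7) and the Cauchy–Schwarz inequality, $\sum_{m\le n<Tm}\|v_n\|\le M'R_m$ and
$$\|x_{n+1}-x_{m_j}\|\le(M'J^{-1/2}+o(1))R_m\qquad(m_j\le n<m_{j+1}).$$
Splitting $x_{n+1}-z_j$ at $x_{m_j}$, we conclude that
$$\sum_{j<J}\ \sum_{m_j\le n<m_{j+1}}|\mathcal R_n(z_j)|\le(M'J^{-1/2}+o(1))R_m^2.$$

Now apply (4.4) with $z=z_j$ on the $j$th interval, and join the intervals by (4.10). The product $\prod_{m\le n<Tm}(1-\chi/n)^{-1}$ tends to $T^\chi$, and its partial products are bounded in terms of $T$. Hence
$$\mathcal L_{Tm}(z_{J-1})\le T^\chi\mathcal L_m(p)+(M'J^{-1/2}+o(1))R_m^2.$$
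By (4.3), the upper limit in (4.8) is at most $M_*T^\chi+M'J^{-1/2}$. Let $J\to\infty$. ∎

**Theorem 4.4.** *If $U=U^*$, every orbit is bounded. If also $\sum\alpha_n=\infty$, then $x_n\to p$ strongly.*

*Proof.* Put $\mathcal E_n=E_n+\frac12\|d_n\|^2$. By (4.1), (2.2) and Young's inequality, for large $n$,
$$\mathcal E_{n+1}-\mathcal E_n\le-cD_n^2+M\alpha_n^2\|x_{n+1}\|^2.$$
Take $\mu=1$ in Lemma 4.1, so that $B-\mu Q=0$. For a large constant $a$, the quantity $\Xi_n=\Lambda_n(p)+a\mathcal E_n$ is comparable to $\|x_n-p\|^2+\mathcal E_n$, and
$$\Xi_{n+1}-\Xi_n\le-E_{n+1}-D_n^2-\hat\alpha_n\langle x_{n+1},x_{n+1}-p\rangle+M\alpha_n^2\|x_{n+1}\|^2.$$
Let $\varepsilon\in(0,\frac14)$. Since $\alpha_n\to0$, Lemma 2.1 gives
$$\Xi_{n+1}-\Xi_n\le\hat\alpha_n(2\varepsilon-c\,\Xi_{n+1})$$
for large $n$, with $c$ independent of $\varepsilon$. Thus
$$\Xi_{n+1}-2\varepsilon/c\le(1+c\hat\alpha_n)^{-1}(\Xi_n-2\varepsilon/c),$$
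and both assertions follow. ∎

**Theorem 4.5.**

*(i) If $\alpha_n\equiv0$, then for every $\kappa<(1+\tau^2)^{-1/2}$,*
$$h(x_n)-\min h=O(n^{-\kappa}),\qquad\|x_n\|^2=O(n^{1-\kappa}).$$

*(ii) If $\alpha_n=b/(n+b)$ with $b>\|Q\|\tau^2/4$, then $x_n\to p$ strongly and $h(x_n)-\min h=o(1/n)$.*

*Proof.* (i) Choose $\chi$ with $1-(1+\tau^2)^{-1/2}<\chi<1-\kappa$, and then $T$ with $M_*T^\chi+1<T^{1-\kappa}$. By (4.8), $N_{Tm}+1\le T^{1-\kappa}(N_m+1)$ for large $m$. Iterating and using (4.7), we get $N_n=O(n^{1-\kappa})$.

(ii) Since $\chi<0$, we can choose $T$ with $M_*T^\chi<\frac12$. For each $\varepsilon>0$ we then have $N_{Tm}\le\frac12(N_m+\varepsilon)$ for large $m$. Hence $N_{T^j}\to0$, and (4.7) gives $N_n\to0$. ∎

## 5. Examples and Lower Bounds

Both constructions prescribe the orbit first and obtain $h$ from Lemma 2.3. Treat $n=e^s$ as a real variable, and let $\alpha(n)$ be one of
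$$0,\qquad \frac b{n+b},\qquad\frac1{n\log n\log\log n}.$$
Let $\gamma$ be a smooth curve in $H$ whose derivatives of orders $0,\dots,3$ are $O(\bar r(s))$, where $\bar r(s)$ is $e^{\rho s}$ or a power of $s$. Define
$$x(n)=\gamma(\log n),\qquad w(n)=x(n)+\theta U(x(n)-x(n-1)),$$
$$Y(s)=x(n+1),\qquad G(s)=n\big[(1-\alpha(n))w(n)-x(n+1)\big].$$
Taylor's formula gives
$$Y=\gamma+O(e^{-s}\bar r),\qquad G=-B\gamma'-e^s\alpha(e^s)\gamma+O(e^{-s}\bar r),\tag{5.1}$$
and the first derivatives of the remainders obey the same bounds. If Lemma 2.3 applies to $Y$ and $G$, then $x_n=x(n)$ is an exact orbit of Algorithm 3.2 for every sufficiently large $n_0$.

**Theorem 5.1.** *Let $\dim H=\infty$, $U\ne U^*$ and $0<\sigma<\tau_0/2$. Let $\alpha_n\equiv0$ or $\alpha_n=1/(n\log n\log\log n)$. There is a Lipschitz convex $h\ge0$ with $h(0)=0$ that has, for every large $n_0$, an orbit with*
$$\|x_n\|\asymp(\log n)^\sigma,\qquad h(x_n)\asymp\frac{(\log n)^{2\sigma-1}}n.$$

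*Proof.* **The space.** Choose vectors $e,f$, orthonormal for $\|\cdot\|_Q$, with $\tau_1:=\langle Ke,f\rangle>2\sigma$. Choose further $Q$-unit vectors inductively, each orthogonal to $Bx$ and $B^*x$ for all vectors $x$ already chosen. The closed span of all these vectors can be identified with $\mathbb C\oplus\mathbb R\oplus L^2(0,\infty;\mathbb R)$ in such a way that
$$\langle B(z,y,\phi),(z',y',\phi')\rangle=\operatorname{Re}\big((1+i\tau_1)z\overline{z'}\big)+yy'+\int\phi\phi'.$$

**The curve.** Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For positive $a,\eta,\omega$ to be chosen, set
$$r(s)=s^{\sigma-1/2},\qquad\gamma=rX,\qquad X(s)=\Big(\sqrt{a/\omega}\,e^{i\omega s},\ \sqrt{\eta s},\ \psi(\omega(s-\cdot))\Big).$$
Then $\|X(s)\|\asymp\sqrt s$, and the derivatives of $X$ are bounded. So (5.1) holds with $\bar r(s)=s^\sigma$.

Let $\Pi(u)=\int\psi'(y)\psi(y+u)\,dy$. This function is nondecreasing, equals $1$ for $u\ge1$, and satisfies
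$$\Pi(u)+\Pi(-u)=1,\qquad\Pi''(0)=0,\qquad\Pi'(u)\le\Pi'(0).$$
The last inequality is the Cauchy–Schwarz inequality. For $s,t\ge1/\omega$ and $u=\omega(t-s)$,
$$\langle BX'(s),X(t)\rangle=a(\sin u-\tau_1\cos u)+\tfrac\eta2\sqrt{t/s}+\Pi(u),$$
$$\langle BX(s),X(t)\rangle=\eta\sqrt{st}+s+j(t-s),$$
where $j$ is smooth and $j(v)=\min\{0,v\}+O(1)$. Since $e^s\alpha(e^s)=o(1/s)$, it follows from (5.1) that
$$\Theta(s,t)=k(t-s)-\eta\sigma\big(\sqrt{t/s}-1\big)+\big(\tfrac12-\sigma\big)\frac{j(t-s)}s+o(1)\big(1+\sqrt{t/s}\big)\tag{5.2}$$
as $\min\{s,t\}\to\infty$. Here
$$k(v)=k_0-\Omega(\omega v),\qquad k_0=a\tau_1-\sigma(1+\eta),$$
$$\Omega(u)=\Pi(u)-\tfrac12+a\sin u+a\tau_1(1-\cos u).$$
For bounded $|t-s|$, the terms after $k(t-s)$ in (5.2) are $O(1/\log s)$, and so are their derivatives $\partial_s,\partial_t,\partial_s\partial_t$. Thus Lemma 2.3(b) holds.

**The parameters.** Fix $\eta$ with $a_0:=\sigma(1+\eta)/\tau_1<\frac12$, and fix $a_1\in(a_0,\frac12)$. Let $a\in[a_0,a_1]$.

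For $u\le0$ we have $\Omega(u)\ge\Omega'(0)u$, because $\Pi'\le\Pi'(0)$ and $\sin u\ge u$. Since $\Omega''(0)=a\tau_1\ge\sigma$, the same inequality holds on $[0,u_0]$, for some $u_0\in(0,1)$ independent of $a$. On $[u_0,\infty)$,
$$\Omega\ge c_0:=\min\{a_0\sin u_0,\ \tfrac12-a_1\}>0.$$

Choose $a$ so close to $a_0$ that $0<k_0<c_0$. Then choose $\omega$ with $0<\omega\Omega'(0)<k_0$. Now Lemma 2.3(a) holds with $\rho=0$.

By (5.2), $\Theta$ is bounded for $t\le s$. For $t\ge s+u_0/\omega$ and large $s$,
$$\Theta(s,t)\le k_0-c_0+o(1)-(\eta\sigma-o(1))\big(\sqrt{t/s}-1\big)<0.$$
So (c) holds as well, and Lemma 2.3 completes the proof. ∎

**Theorem 5.2.** *Let $\tau>0$ and $\alpha_n=b/(n+b)$ with $b\ge0$. Suppose that $0\le\rho<\frac12$, $\rho+b>0$ and*
$$8(1-\rho)\big(\rho+b\|Q^{-1}\|\big)<\tau^2(1-2\rho)^2.\tag{5.3}$$
*There is a Lipschitz convex $h\ge0$ with $h(0)=0$ that has, for every large $n_0$, an orbit with*
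$$\|x_n\|\asymp n^\rho,\qquad h(x_n)\asymp n^{2\rho-1},\qquad\|x_n-x_{n-1}\|=O(n^{\rho-1}).$$
*In particular:*

*(i) if $b=0$, the rate $h(x_n)\asymp n^{-\kappa}$ occurs for every $\kappa\in\big((1+\tau^2/2)^{-1/2},1\big)$;*

*(ii) if $b<\tau^2/(8\|Q^{-1}\|)$, some orbit grows like a positive power of $n$.*

*Proof.* **The space.** On every closed subspace of finite codimension, the supremum of $\langle Ke,f\rangle$ over $Q$-orthonormal pairs is at least $\tau$. Indeed, compression to such a subspace changes an operator by finite rank.

We can therefore choose $Q$-orthonormal pairs $(e_j,f_j)$ inductively, with $\langle Ke_j,f_j\rangle\ge\tau-1/j$, each pair orthogonal to $x$, $Bx$ and $B^*x$ for all earlier vectors $x$. These vectors tend weakly to zero, so $\langle Ke_j,f_j\rangle\to\tau$.

Pass to a subsequence on which $\|e_j\|$, $\|f_j\|$ and $\langle e_j,f_j\rangle$ converge, and set
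$$\tilde e_j=\frac{e_{2j}+f_{2j+1}}{\sqrt2},\qquad\tilde f_j=\frac{f_{2j}-e_{2j+1}}{\sqrt2}.$$
Then $\langle K\tilde e_j,\tilde f_j\rangle\to\tau$ and $\langle\tilde e_j,\tilde f_j\rangle\to0$. Moreover, $\|\tilde e_j\|^2$ and $\|\tilde f_j\|^2$ have a common limit $m\le\|Q^{-1}\|$.

Declare $i\tilde e_j=\tilde f_j$. The closed span becomes a complex Hilbert space with orthonormal basis $\{\tilde e_j\}$. Its Hermitian product $(\cdot|\cdot)$, linear in the first variable, satisfies
$$\langle Bx,y\rangle=\operatorname{Re}\big((1+i\tau)(x|y)\big),\qquad\langle x,y\rangle=m\operatorname{Re}(x|y),\tag{5.4}$$
both up to compact bilinear forms. Identify this space with $L^2((0,\infty),e^{-\xi}d\xi;\mathbb C)$.

**The curve.** Put $\omega=\tau(1-2\rho)/4$ and $X(s)(\xi)=e^{i\omega s\xi}$. For a small nonzero vector $y\in H$, set
$$r(s)=\bar r(s)=e^{\rho s},\qquad\gamma(s)=e^{\rho s}(X(s)+y).$$
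The curve $X$ and each of its derivatives are bounded. They tend weakly to zero by the Riemann–Lebesgue lemma. With $u=\omega(t-s)$,
$$(X(s)|X(t))=\frac1{1+iu},\qquad(X'(s)|X(t))=\frac{i\omega}{(1+iu)^2}.$$

The compact errors in (5.4) and the cross terms with $y$ vanish as $\min\{s,t\}\to\infty$. By (5.1), $\Theta(s,t)-k(t-s)$ therefore tends to zero uniformly in this limit, together with its derivatives $\partial_s,\partial_t,\partial_s\partial_t$. Here, with $u=\omega v$ and $\eta=\rho\|y\|_Q^2+b\|y\|^2>0$,
$$k(v)=-\operatorname{Re}\left[\frac{(1+i\tau)\rho+bm}{1+iu}+\frac{(1+i\tau)i\omega}{(1+iu)^2}\right]-\eta=\frac{k_0-k_1u-k_2u^2-k_3u^3}{(1+u^2)^2}-\eta,$$
$$k_0=\omega\tau-\rho-bm,\quad k_1=2\omega+\rho\tau,\quad k_2=\omega\tau+\rho+bm,\quad k_3=\rho\tau.$$
The function $k$ is bounded and tends to $-\eta$ at infinity. So (b) and (c) of Lemma 2.3 hold.

**Condition (a).** We have
$$-k'(0)-\rho k(0)=2\omega^2+\rho(\rho+bm+\eta)>0,$$
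$$(1-\rho)k(0)+k'(0)=\tfrac18\tau^2(1-2\rho)^2-(1-\rho)(\rho+bm+\eta).$$
The second expression is positive for small $y$, by (5.3). In particular, $k_0>k(0)>0$.

For $u\ge0$, the numerator in the formula for $k$ is at most $k_0-k_1u$. For $u<0$ it is at most $(k_0-k_1u)(1+u^2)$, since $k_3\le k_1$. Hence
$$k(v)\le\max\{0,k_0-k_1u\}-\eta\le\max\{0,k(0)+k'(0)v\}.$$

Lemma 2.3 now gives $h$ and the estimate for $h(x_n)$. The other two estimates follow from the formula for $\gamma$. For (i), put $\kappa=1-2\rho$, so that (5.3) reads $2(1-\kappa^2)<\tau^2\kappa^2$. For (ii), take $\rho>0$ small. ∎

In the next statement, "every orbit" ranges over all functions satisfying Condition A, all initial indices and all initial points.

**Corollary 5.3.** *Let $\dim H=\infty$ and $\theta\in(0,1)$, and let $U$ be linear and nonexpansive. For Algorithm 3.2, the following are equivalent:*

*(A1) $U=U^*$.*

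*(A2) Every orbit with $\alpha_n\equiv0$ is bounded.*

*(A3) Every orbit with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ converges strongly to $p$.*

*The following are also equivalent:*

*(B1) $U-U^*$ is compact.*

*(B2) Every orbit with $\alpha_n\equiv0$ satisfies $h(x_n)-\min h=O(n^{-\kappa})$ for all $\kappa<1$.*

*(B3) For every $b>0$, every orbit with $\alpha_n=b/(n+b)$ converges strongly to $p$.*

*Proof.* Combine Theorem 4.4 with Theorem 5.1, and Theorem 4.5 with Theorem 5.2. ∎

**Corollary 5.4.** *Let $\dim H=\infty$ and $\theta,\delta\in(0,1)$. Consider [1, Algorithm 3.2] with $\delta_n\equiv\delta$ and $S_n\equiv U$, where $U$ is linear and nonexpansive. Each of the following occurs for some data satisfying [1, Assumption 3.1], with solution $0$ and with $S$ a proximal mapping.*

*(i) If $U\ne U^*$ and the truncation is replaced by $\theta_n\equiv\theta$, then $\|x_n\|\to\infty$.*

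*(ii) If $U-U^*$ is not compact, the growth in (i) can be polynomial, with $\alpha_n\asymp\beta_n\asymp1/n$.*

*(iii) If $U-U^*$ is not compact and (1.2) is relaxed to $\varepsilon_n=\varepsilon\beta_n$, for any fixed $\varepsilon>0$, then $\liminf\|x_n\|>0$.*

*Proof.* In the notation of [1], take $A=0$, $C=H$, $F=I$, $f=0$ and $S=\operatorname{prox}_{h/\delta}$, with
$$\lambda_n=1,\quad\zeta_n=0,\quad\gamma_n=\tfrac12,\quad\alpha_n=\alpha(n)/\delta,\quad\beta_n=\alpha(n)/2,\quad\eta_n=1-\delta-\beta_n.$$
Use $\alpha(n)=1/(n\log n\log\log n)$ in (i), and $\alpha(n)=b/(n+b)$ with small $b>0$ in (ii) and (iii). If $0$ minimizes $h$, then [1, Assumption 3.1] holds after a shift of the index, and both solution sets in it equal $\{0\}$. The iteration becomes
$$x_{n+1}=\Big(1-\delta-\frac{\alpha(n)}2\Big)x_n+\delta S\Big(\Big(1-\frac{\alpha(n)}{2\delta}\Big)w_n\Big).$$

Replace $Y$ and $G$ by
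$$Y(s)=\frac1\delta\Big[x(n+1)-\Big(1-\delta-\frac{\alpha(n)}2\Big)x(n)\Big],\qquad G(s)=n\Big[\Big(\delta-\frac{\alpha(n)}2\Big)w(n)-\delta Y(s)\Big].$$
The inclusion $e^{-s}G(s)\in\partial h(Y(s))$ says exactly that $x(n)$ obeys this iteration with $\theta_n\equiv\theta$. These curves satisfy (5.1) with $B=I-\delta\theta U$. The proofs of Theorems 5.1 and 5.2 use $Y$ and $G$ only through (5.1), so (i) and (ii) follow.

For (iii), take $\rho=0$. Then $\|x_n\|\asymp1$ and $\|x_n-x_{n-1}\|=O(\beta_n)$. Replace $x_n$ by $cx_n$ and $h$ by $c^2h(\cdot/c)$. For small $c>0$ we have $\theta\|x_n-x_{n-1}\|\le\varepsilon\beta_n$, so the truncation is never active. ∎

**Example 5.5.** Regard an infinite-dimensional complex Hilbert space as a real space, and let $Ux=ix$. Then $Q=I$ and $\tau=\theta$. Without regularization, the worst-case exponent lies between $(1+\theta^2)^{-1/2}$ and $(1+\theta^2/2)^{-1/2}$. With $\alpha_n=b/(n+b)$, every orbit converges if $b>\theta^2/4$, and some orbit is unbounded if $b<\theta^2/8$.

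**Example 5.6.** Let $\dim H=\infty$. Let $U$ rotate one plane through the angle $\arccos\theta$ and be the identity on its orthogonal complement. Then $\tau=0$ and $\tau_0=\theta/\sqrt{1-\theta^2}$. Changing ordinary inertia in this single plane produces unbounded orbits for every $\theta\in(0,1)$. If $\theta>1/\sqrt2$, Theorem 5.1 allows $\sigma>\frac12$, and then $n\,h(x_n)\to\infty$. So the endpoint $\kappa=1$ cannot be included in (B2).

## 6. Conclusion

In infinite dimensions, the truncation in [1] cannot be dropped for any fixed linear inertia operator that is not self-adjoint, even when the constraint comes from convex minimization. For the regularized proximal method, self-adjointness is exactly the condition for convergence under all vanishing, nonsummable regularizations. Self-adjointness modulo compact operators is exactly the condition for convergence under all harmonic ones, and for keeping the exponent $1$ without regularization.

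When $\tau>0$, the quantitative bounds do not coincide. We have placed the worst-case exponent between $(1+\tau^2)^{-1/2}$ and $(1+\tau^2/2)^{-1/2}$, and its exact value remains open.
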